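# Complete rerandomization without waiting

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2018) showed that rerandomizing units group by group can give better covariate balance than the complete rerandomization of Morgan & Rubin (2012). The two designs are different, however, and inference developed for one does not automatically apply to the other. We ask whether an experimenter who cannot wait for the whole sample can run the Morgan–Rubin design itself, so that the entire assignment vector has nearly the same distribution. We give a procedure that does so, one unit at a time, for any homogeneous sequence of covariates of fixed dimension. Our key result, Theorem 3, determines exactly when this remains possible in growing dimension. Suppose that $N$ units with $p$ normal covariates arrive in groups of size $n$, and that the Mahalanobis threshold is $a\le p$. Under mild growth conditions, the total variation distance from the Morgan–Rubin design to the nearest sequential design tends to zero if and only if $(p-a)^2/(n+aN/p)\to0$, and tends to one if and only if this ratio diverges.

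## 1. Introduction

Complete rerandomization draws an assignment uniformly from those that meet a pre-specified balance criterion (Morgan & Rubin, 2012). Its inferential theory rests on this uniformity; see Li et al. (2018), Li & Ding (2020) and Wang & Li (2022). For that reason, Lu et al. (2026) add a correction to their fast sampler to restore uniformity. The design uses the covariates of all units before any unit is treated.

For units that arrive in groups, Zhou et al. (2018) proposed accepting each group's assignment when the cumulative Mahalanobis distance is below a threshold. Zhu & Liu (2023) accelerated this procedure, and Li & Zhao (2026) developed inference for it by inverse propensity weighting. Covariate-adaptive coins (Atkinson, 1982; Qin et al., 2016) handle single units or pairs, and Tao & Zhang (2026) show that such coins can reduce the order of the imbalance whenever $p=o(N)$. Each of these is a new design that needs its own analysis.

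Matching the final balance is not enough to transfer the analysis. Take two equal groups and one covariate, leave the first group unrestricted, and let the second threshold tend to zero. In the normal approximation, the standardized group imbalances then satisfy $Z_2=-Z_1$. If the covariate's effect changes sign between the groups, the estimation error is proportional to $Z_1-Z_2$. Its variance is 4, against 2 under both complete randomization and Morgan–Rubin rerandomization.

This work asks when the Morgan–Rubin assignment distribution itself can be generated sequentially. To our knowledge the question has not been studied. Section 2 introduces our procedure, and Section 3 shows that it succeeds in fixed dimension and for a large class of criteria in any dimension. Section 4 gives the necessary and sufficient condition, and Section 5 discusses limitations. All proofs are in Appendix A.

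Several of our tools are borrowed. The procedure is a version of Doob's (1957) transform, and Broniatowski & Caron (2014) approximate conditioned random walks in total variation by related sequential tilting. We use the planted-model comparison of Achlioptas & Coja-Oghlan (2008), the directed information of Massey (1990), and hypercontractive bounds on low-degree coefficients (O'Donnell, 2014). Gamarnik et al. (2023) give barriers to *finding* balanced signs online when $p$ is proportional to $N$. Our obstruction concerns *sampling* them, and appears already at $p$ of order $N^{1/2}$.

## 2. Predictive rerandomization

Let $N$ be even, and let $X_1,\dots,X_N\in\mathbb R^p$ be the rows of the covariate matrix $X$. We code treatment and control by $W_i=\pm1$. Complete randomization, denoted by $P_0$, is uniform on the assignments with $\sum_iW_i=0$. The Mahalanobis distance of the first $i$ units is
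$$
M_i=i^{-1}d_i^\top\,\mathrm{cov}(X_{1:i})^{-1}d_i,\qquad d_i=\sum_{j\le i}W_j(X_j-\bar X_{1:i}),
$$
where $\mathrm{cov}$ is the sample covariance matrix. We set $M_i=0$ if that matrix is singular, and write $M=M_N$.

Morgan–Rubin complete rerandomization, denoted by $P_{\rm MR}$, is uniform on the assignments with $\sum_iW_i=0$ and $M\le a$. If there are none, it uses complete randomization.

The units arrive in $K$ groups of sizes $n_1,\dots,n_K$. A design is *sequential* if, given $X$ and the earlier assignments, the law of the $k$th group's assignment does not depend on the covariates of later groups. Equal allocation within groups is not required.

When $X$ is random, a design is identified with the joint law of $(X,W)$. The total variation distance $\|P-Q\|=\sup_E|P(E)-Q(E)|$ between two designs is then the average over $X$ of the distance between their assignment laws.

Let $\xi$ be a standard normal vector. For $0\le t\le1$ define
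$$
H(t,|x|^2)=\mathrm{pr}\{|x+(1-t)^{1/2}\xi|^2\le a\}. \tag{1}
$$
For $t<1$ this is a non-central chi-squared probability. It predicts whether a trial with standardized imbalance $x$ at time $t$ will end acceptably if no further control is exercised.

The procedure is as follows. Suppose that a group brings the enrolment to $i=tN$ units.

1. Draw a tentative assignment for the group from $P_0$, conditional on the earlier assignments.
2. Compute its distance $M_i^*$ and accept it with probability $H(t,tM_i^*)$. Otherwise draw again.

If every tentative assignment has acceptance probability zero, keep the first draw. We call this design *predictive rerandomization* and denote it by $Q$. For a single unit no loop is needed: each arm is chosen with probability proportional to its number of unfilled places times the corresponding value of $H$.

When the population mean $\mu$ and covariance $\Sigma$ are known, we may replace $tM_i^*$ by $|x_i|^2$, evaluated at the tentative assignment, where
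$$
x_i=N^{-1/2}\Sigma^{-1/2}\sum_{j\le i}W_j(X_j-\mu),\qquad Z=x_N. \tag{2}
$$
We call this the known-moment version.

## 3. Properties of predictive rerandomization

### 3·1. Inference with a fixed number of covariates

Our first result treats the covariates as fixed. It concerns groups of size one, which is the hardest case because such a design can be used with any grouping.

**Theorem 1.** *Fix $p$ and $a>0$. Let $X_1,X_2,\dots$ be a deterministic sequence whose sample mean converges and whose sample covariance matrix converges to a nonsingular limit. For predictive rerandomization with groups of size one, $\|Q-P_{\rm MR}\|\to0$ as $N\to\infty$.*

*Proof.* See Appendix A·1.

The procedure does not need to know either limit. Any statistic is a function of $W$ once the covariates and potential outcomes are fixed, so the following is immediate.

**Corollary 1.** *Under the assumptions of Theorem 1, the coverage of any confidence set and the rejection probability of any test differ by $o(1)$ between the two designs, uniformly over all potential outcomes.*

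Thus the intervals of Li et al. (2018) and the Morgan–Rubin randomization test can be used unchanged. The comparison allows arbitrary time trends in the outcomes.

### 3·2. General criteria in any dimension

Now let the $X_i$ be independent with common law $\gamma$. Let $\varphi(X,W)\in\{0,1\}$ be a criterion that is invariant under relabelling of the units, and put $S=1/P_0(\varphi=1)$. In this subsection, $P_{\rm MR}$ uses the criterion $\varphi$. The design $Q$ accepts a tentative assignment with the conditional $P_0$-probability of $\varphi=1$ given the covariates and assignments so far. For normal covariates and the criterion $|Z|^2\le a$, this is the known-moment version of Section 2.

Let $P_c=P_0(\cdot\mid\varphi=1)$, with expectation $E_c$. This law differs from $P_{\rm MR}$ only in the marginal law of $X$. Let $\mathcal F_i$ be generated by the first $i$ covariates and assignments, and write $\mathrm{KL}$ for Kullback–Leibler divergence. The quantity
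$$
J(m)=E_c\,\mathrm{KL}\{P_c(X_{N-m+1:N}\in\cdot\mid\mathcal F_{N-m})\,\|\,\gamma^m\}
$$
measures how much the past reveals about the last $m$ covariates.

**Lemma 1.** *Every design $Q'$ satisfies $\|Q'-P_{\rm MR}\|\le2\|Q'-P_c\|$. Moreover, with $m_k=n_k+\dots+n_K$,*
$$
\mathrm{KL}(P_c\|Q)\le\sum_{k=1}^K\frac{n_k}{m_k}J(m_k).
$$

*Proof.* See Appendix A·2.

Suppose now that $\gamma$ is normal and that the criterion is $Z\in A$ for a Borel set $A$. Put $\tau=m/N$ and $x=x_{N-m}$, and define
$$
h=\mathrm{pr}(x+\tau^{1/2}\xi\in A\mid x),\qquad 
G_x(r)=h^{-2}\,\mathrm{pr}(x+\tau^{1/2}\xi\in A,\ x+\tau^{1/2}\xi'\in A\mid x).
$$
Here $\xi,\xi'$ are jointly normal standard vectors with cross-covariance $rI$. Let $\ell=\log(1/h)$. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Lemma 2.** *Suppose that $\lambda=\lambda(x)\ge2$ satisfies $G_x(r)\le e^{\lambda r}$ for $0\le r\le1/2$, and $\ell\le\lambda+m/128$. Then $J(m)\le CE_c(\lambda^2)/m$. The choice $\lambda=2+2\ell$ always qualifies. Also, $J(m)\le E_c(\ell)$.*

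*Proof.* See Appendix A·3.

**Theorem 2.** *For normal covariates with known moments, any criterion $Z\in A$, and all $N$, $p$ and group sizes,*
$$
\|Q-P_{\rm MR}\|\le C(1+\log S)\,n_K^{-1/2}.
$$

*Proof.* See Appendix A·4.

**Remark 1.** The bound does not involve $p$, and $A$ need not be convex or symmetric. All units outside the last group may be treated on arrival. If $S$ is polynomial in $N$, it suffices to hold back a last group much larger than $(\log N)^2$.

## 4. Comparing sequential designs with Morgan–Rubin complete rerandomization

We return to the criterion $M\le a$, which uses the covariance matrix of the whole sample. Theorem 2 might suggest that dimension is no obstacle here either. In fact there is a sharp limit, and it binds every sequential design.

**Theorem 3.** *Let the covariates be independent $\mathcal N(\mu,\Sigma)$ vectors, arriving in $K\ge2$ groups of common size $n\ge1$. Let $a=\nu p$ with $0<\nu\le1$, and let $S=1/P_0(M\le a)$. All parameters may vary with $N$, subject to*
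$$
p=o(N),\qquad \log S=o(N),\qquad \nu N\to\infty .
$$
*Let $\delta_N$ be the infimum of $\|Q'-P_{\rm MR}\|$ over all sequential designs $Q'$, which may use $\mu$ and $\Sigma$. Define*
$$
\kappa=\frac{(p-a)^2}{n+\nu N}.
$$
*Then $\delta_N\to0$ if and only if $\kappa\to0$, and $\delta_N\to1$ if and only if $\kappa\to\infty$.*

*When $\kappa\to0$, the known-moment version of predictive rerandomization satisfies $\|Q-P_{\rm MR}\|\to0$. In all cases,*
$$
\delta_N\ge2\Phi(\kappa^{1/2}/30)-1-o(1), \tag{3}
$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* See Appendices A·5 and A·6.

We call Morgan–Rubin rerandomization *reproducible* when $\delta_N\to0$.

**Corollary 2.** *Under the assumptions of Theorem 3, the following hold.*

(i) *If $K$ is fixed, the design is reproducible if and only if $p-a=o(N^{1/2})$.*

(ii) *If $a$ is the quantile of $\chi^2_p$ at a fixed level not exceeding $1/2$, it is reproducible for every $p=o(N)$, even one unit at a time.*

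(iii) *If $\nu<1$ is fixed, it is reproducible if and only if $p=o(N^{1/2})$, whatever the group size.*

(iv) *If $\nu\to0$, it is reproducible if and only if $p^2/\max(n,\nu N)\to0$. One unit at a time, this requires $aN/p^3\to\infty$.*

**Remark 2.** The obstruction has a simple interpretation. Suppose that $m$ units remain. Morgan–Rubin rerandomization favours past assignments whose imbalance points in a direction in which the future covariates happen to be widely spread. Such an imbalance is easier to cancel, and it is discounted more heavily in $M$. Once $m$ is at least of order $\nu N$, the future sum of squares in this direction has an excess of order $p-a$, against sampling noise of order $m^{1/2}$. A sequential design cannot create this excess. The smallest such $m$ that the grouping allows has order $n+\nu N$.

## 5. Discussion

### 5·1. Scope of the results

Theorem 3 separates attaining balance from reproducing a design. When $N^{1/2}\ll p\ll N$ and $\nu<1$ is fixed, sequential coins can attain much better balance than the threshold demands (Tao & Zhang, 2026). Yet every sequential design can be distinguished from the Morgan–Rubin design, using a single realization of $(X,W)$, with error probability tending to zero.

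Our comparisons assume that recruitment does not react to earlier assignments. Equality of assignment laws does not remove the need for concealment, because a sequential design reveals its assignments earlier.

### 5·2. Towards a distribution-free theory

Theorem 1 needs neither normality nor known moments. Theorems 2 and 3 assume normal covariates, and their positive statements use $\mu$ and $\Sigma$. We have not proved that the version with estimated moments attains the full range of Theorem 3. The exact limit of $\delta_N$ when $\kappa$ has a finite positive limit also remains open, and we have not studied finite-sample accuracy numerically.

## Supplementary Material

## Appendix A: Proofs

By affine invariance we take the limiting or population mean and covariance to be $0$ and $I$.

### A·1. Proof for Theorem 1

The assumptions imply $\max_{i\le N}|X_i|=o(N^{1/2})$. Put
$$
t_i=i/N,\qquad D_i=\sum_{j\le i}W_j,\qquad \pi_i=E_0(W_i\mid\mathcal F_{i-1})=-\frac{D_{i-1}}{N-i+1}.
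$$
Under independent fair coins, the paths $t_i\mapsto(x_i,N^{-1/2}D_i)$ are bounded in probability and asymptotically equicontinuous, by the functional central limit theorem. The same holds under $P_0$, because each half of $W$ has a bounded density with respect to fair coins.

By the finite-population central limit theorem (Hájek, 1961), $x_N$ is asymptotically standard normal. Hence $P_0(M\le a)\to\alpha=H(0,0)>0$, and events negligible under $P_0$ are negligible under $P_{\rm MR}$. Since $\|Q-P_{\rm MR}\|=E_{\rm MR}(1-dQ/dP_{\rm MR})_+$, it suffices to show that
$$
\log(dQ/dP_0)\to-\log\alpha\quad\text{in }P_{\rm MR}\text{-probability}. \tag{A1}
$$

Let $\psi(t,x)=\log H(t,|x|^2)$. This function is smooth on $\Omega=\{t<1\}\cup\{t=1,\ |x|^2<a\}$, vanishes on the second set, and satisfies
$$
\partial_t\psi+\tfrac12\mathrm{tr}\,\nabla^2\psi=-\tfrac12|\nabla\psi|^2. \tag{A2}
$$
The limiting law of $|x_N|^2$ has no atom at $a$. By equicontinuity, the path $(t_i,x_i)$ therefore stays in a fixed compact subset of $\Omega$, outside an event of arbitrarily small limiting $P_{\rm MR}$-probability. We work on this event and modify $\psi$ away from the compact set so that it has bounded derivatives.

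We have $t_iM_i=|\hat x_i|^2$, where
$$
\hat x_i=\mathrm{cov}(X_{1:i})^{-1/2}(x_i-N^{-1/2}D_i\bar X_{1:i}),
$$
with $\hat x_i=0$ in the singular case. Let $\hat x_i^\pm$ be its values for $W_i=\pm1$, and put $c_i=\{\psi(t_i,\hat x_i^+)-\psi(t_i,\hat x_i^-)\}/2$. The $c_i$ are predictable, and
$$
\log(dQ/dP_0)=\sum_i\{W_ic_i-\log(\cosh c_i+\pi_i\sinh c_i)\}.
$$

Let $u_i=\nabla\psi(t_{i-1},x_{i-1})$. Uniformly over $i\ge N^{1/5}$ we have $\hat x_i^\pm-x_{i-1}=o_P(1)$, and so
$$
c_i=N^{-1/2}\{u_i^\top X_i+o_P(1)(1+|X_i|)\}.
$$
For $i<N^{1/5}$, the bound $M_i\le i$ gives $\sum|c_i|=O(N^{-1/10})$. Thus both $\max_i|c_i|$ and $\sum_i(c_i-N^{-1/2}u_i^\top X_i)^2$ tend to zero in probability. A martingale whose predictable quadratic variation tends to zero in probability also tends to zero. Expanding the logarithm therefore gives
$$
\log\frac{dQ}{dP_0}=\sum_i\left\{\frac{(W_i-\pi_i)u_i^\top X_i}{N^{1/2}}-\frac{(1-\pi_i^2)(u_i^\top X_i)^2}{2N}\right\}+o_P(1). \tag{A3}
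$$

Fix $\epsilon>0$ and let $j=\lfloor(1-\epsilon)N\rfloor$. Since $N^{-1}\sum_{i>j}|X_i|^2\to p\epsilon$, the terms with $i>j$ contribute $O_P(\epsilon^{1/2})$.

For any scalar array $g_i$ that is bounded in probability and asymptotically equicontinuous in $t_i$, approximation by step functions gives
$$
N^{-1}\sum_{i\le j}g_iX_i\to0,\qquad N^{-1}\sum_{i\le j}g_i(X_iX_i^\top-I)\to0 \tag{A4}
$$
in probability. For $i\le j$, both $N^{1/2}\pi_i$ and the derivatives of $\psi$ along the path are such arrays. The first $j$ terms of (A3) thus sum to
$$
\sum_{i\le j}\{N^{-1/2}W_iu_i^\top X_i-|u_i|^2/(2N)\}+o_P(1).
$$
By Taylor's formula, (A4) and (A2), this equals $\psi(t_j,x_j)-\psi(0,0)+o_P(1)$. Let $N\to\infty$ and then $\epsilon\to0$. Equicontinuity and $\psi(1,x_N)=0$ give (A1). ∎

### A·2. Proof for Lemma 1

The laws $P_c$ and $P_{\rm MR}$ have the same conditional law of $W$ given $X$, $P_c$-almost surely. Their distance is therefore the distance between their $X$-marginals. Since $Q'$ has the same $X$-marginal as $P_{\rm MR}$, this is at most $\|Q'-P_c\|$. The triangle inequality gives the first claim.

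For the second, reveal the covariates and then the assignments of each group in turn. By Bayes' rule, the conditional laws of the assignments agree under $P_c$ and $Q$. Under $Q$, each group's covariates are independent of the past. By the chain rule, $\mathrm{KL}(P_c\|Q)$ is the sum over $k$ of the expected divergence from $\gamma^{n_k}$ of the $k$th group's covariates given $\mathcal F_{N-m_k}$.

Given $\mathcal F_{N-m_k}$, the remaining $m_k$ covariates are exchangeable under $P_c$. Expand $J(m_k)$ into $m_k$ terms by the chain rule. These terms are nondecreasing, by exchangeability and convexity of divergence. The first $n_k$ of them therefore sum to at most $(n_k/m_k)J(m_k)$. ∎

### A·3. Proof for Lemma 2

Put $g(z)=h^{-1}1(x+\tau^{1/2}z\in A)$. Given $\mathcal F_{N-m}$, the last $m$ covariates have $P_c$-density
$$
L=E_W\,g\Big(m^{-1/2}\sum_{i>N-m}W_iX_i\Big)
$$
with respect to $\gamma^m$. Here the remaining assignments are drawn from $P_0$ given the earlier ones.

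Take two independent such completions $W,W'$, and let $\rho=m^{-1}\sum_{i>N-m}W_iW_i'$. Then $\int L^2d\gamma^m=E\{G_x(\rho)\mid\mathcal F_{N-m}\}$. Under $P_c$, the vector $W$ is completely randomized and independent of $x$, because $(x,Z)$ has the same $P_0$-law for every assignment. Two applications of Jensen's inequality give
$$
J(m)\le E_c\log E_\rho G_x(\rho), \tag{A5}
$$
where $E_\rho$ refers to the unconditional law of $\rho$.

Let $D=\sum_{i>N-m}W_i$. Given $W$, the mean of $\rho$ is $D^2/m^2$. Moreover, $m\rho$ is then a constant plus or minus twice a sum of at most $m/2$ signs sampled without replacement. We have $E(D^2)\le m$. Applying Hoeffding's (1963) inequality for sampling without replacement to this sum and to $D$ gives
$$
0\le E\rho\le1/m,\qquad \mathrm{pr}(|\rho|>t)\le4e^{-mt^2/16}. \tag{A6}
$$

The Hermite expansion of $g$ gives $G_x(r)=\sum_{j\ge0}v_jr^j$, with $v_j\ge0$, $v_0=1$ and $G_x(1)=e^\ell$. With (A5), this proves $J(m)\le E_c(\ell)$.

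The hypothesis on $\lambda$ implies $v_1\le\lambda$. For $|\rho|\le1/2$, take $r=\max(|\rho|,1/\lambda)$ to obtain
$$
\sum_{j\ge2}v_j|\rho|^j\le(\rho/r)^2e^{\lambda r}\le\lambda^2\rho^2e^{1+\lambda|\rho|}.
$$
For $|\rho|>1/2$ the same sum is at most $e^\ell$. Hence, by (A6),
$$
E_\rho G_x(\rho)\le1+\lambda/m+e\lambda^2E(\rho^2e^{\lambda|\rho|})+4e^{\lambda-m/128}.
$$
Put $y=\lambda^2/m$. By (A6), the third term is at most $Cye^{Cy}$. The same bound holds for the fourth, because $\lambda\le m/256+64y$. Thus $E_\rho G_x(\rho)\le1+Cye^{Cy}\le e^{2Cy}$, and (A5) gives the main claim.

Finally, Gaussian hypercontractivity (O'Donnell, 2014, Ch. 11) states that
$$
E\{g(\xi)g(\xi')\}\le\{Eg(\xi)^{1+r}\}^{2/(1+r)},\qquad 0\le r\le1.
$$
Here the right side is $e^{2\ell r/(1+r)}$, so $\lambda=2+2\ell$ qualifies. ∎

### A·4. Proof for Theorem 2

We have $E_c(1/h)=S\,P_0(h>0)\le S$. Markov's inequality gives $P_c(\ell>\log S+t)\le e^{-t}$, so Lemma 2 yields $J(m)\le C(1+\log S)^2/m$.

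For $k<K$ we have $n_k/m_k^2\le1/m_{k+1}-1/m_k$, and hence $\sum_kn_k/m_k^2\le2/n_K$. Lemma 1 and Pinsker's inequality complete the proof. ∎

### A·5. Auxiliary results for Theorem 3

Put $\Delta=p-a$ and $\omega=\Delta+p^{1/2}$, and let $F$ be the $\chi_p^2$ distribution function. Define
$$
P_1=P_0(\cdot\mid|Z|^2\le a),\qquad P_2=P_0(\cdot\mid M\le a).
$$

We use the following decomposition under $P_0$. Fix $W=w$, and put $u=N^{-1/2}w$ and $e=Z/|Z|$, so that $Z=X^\top u$. Regress $Xe$ on the constant vector $1$, on $w$, and on the vectors $Xe'$ with $e'\perp e$. Write the residual as $U^{1/2}v$, where $|v|=1$.

By normality, $U\sim\chi^2_{N-1-p}$ and $v$ is uniform on the unit sphere of $\{1,w\}^\perp$. Also,
$$
X=X'+(|Z|u+U^{1/2}v)e^\top,\qquad M=\frac{(N-1)|Z|^2}{|Z|^2+U}, \tag{A7}
$$
where $|Z|^2$, $U$ and $(X',e,v)$ are mutually independent. The formula for $M$ follows from the Sherman–Morrison identity, since $(N-1)\mathrm{cov}(X)=ZZ^\top+R$ with $e^\top R^{-1}e=1/U$.

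In particular, $M\le a$ if and only if $|Z|^2\le aV$, where $V=U/(N-1-a)$.

**Lemma A1.** *For $y\ge1$, $F(ay)/F(a)\le y^{3\omega}$. If $\omega(y-1)\to0$, then $F(ay)/F(a)\to1$.*

*Proof.* Let $s(z)=zF'(z)/F(z)$. A change of variables gives
$$
1/s(z)=\int_0^\infty\exp\{-pt/2+z(1-e^{-t})/2\}\,dt,
$$
so $s$ is decreasing. For $z\le p$, the exponent is at least $-(p-z)t/2-pt^2/4$. Integrating over $t\le1/(p-z+p^{1/2})$ gives $s(z)\le3(p-z+p^{1/2})$. This proves the first claim.

For $y<1$, it gives $\log\{F(a)/F(ay)\}\le3\{\omega+p(1-y)\}\log(1/y)$. The second claim follows because $p\le\omega^2$. ∎

**Lemma A2.** *Under the assumptions of Theorem 3, $\|P_2-P_{\rm MR}\|\to0$.*

*Proof.* The $X$-marginal of $P_2$ has density $L=S\,P_0(M\le a\mid X)$ with respect to that of $P_{\rm MR}$. Since $EL=1$, it suffices to show that $EL^2\le1+o(1)$.

Let $\mathcal P$ be the projection onto the span of the centred columns of $X$. This span is a uniformly random $p$-dimensional subspace of $1^\perp$. Acceptance means $|\mathcal Pu|^2\le b$, where $b=a/(N-1)$. For two normalized assignments with $u^\top u'=\rho$, the probability that both are accepted depends only on $\rho$. We may therefore take $u'=\rho u+sy$, where $s^2=1-\rho^2$ and $y$ is independent of $\mathcal P$ and uniform on the unit sphere of $\{1,u\}^\perp$.

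Condition on $\mathcal P$, with $B=|\mathcal Pu|^2\le b$. Complete $\mathcal Pu/|\mathcal Pu|$ to an orthonormal basis of the range of $\mathcal P$. In suitable orthonormal coordinates,
$$
|\mathcal Pu'|^2=\{\rho B^{1/2}+s(1-B)^{1/2}y_1\}^2+s^2(y_2^2+\dots+y_p^2).
$$
For $N\ge p+4$, the density of $(y_1,\dots,y_p)$ is radially nonincreasing. By Anderson's (1955) inequality, deleting the shift $\rho B^{1/2}$ can only increase the probability that this expression is at most $b$. Rescaling the resulting ellipsoid bounds that probability by
$$
s^{-p}(1-b)^{-1/2}\,\mathrm{pr}(y_1^2+\dots+y_p^2\le b)\le s^{-p}(1-b)^{-1/2}/S .
$$
The last inequality holds because $\mathrm{Beta}\{p/2,(N-2-p)/2\}$ is stochastically larger than $\mathrm{Beta}\{p/2,(N-1-p)/2\}$, which is the law of $B$.

For $|\rho|\le1/2$ we have $s^{-p}\le e^{p\rho^2}$. Using (A6) with $m=N$,
$$
EL^2\le(1-b)^{-1/2}E(e^{p\rho^2})+4Se^{-N/64}\to1,
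$$
because $p=o(N)$ and $\log S=o(N)$. ∎

### A·6. Proof for Theorem 3

Let $Q$ be the known-moment version. Lemmas 1 and 2 apply to it with $P_c=P_1$.

**Step 1: an entropy bound when $\kappa$ is bounded.** Let $m$ be a multiple of $n$. Under $P_1$,
$$
x=(1-\tau)Z+\{\tau(1-\tau)\}^{1/2}\zeta,\qquad |Z|^2\le a, \tag{A8}
$$
where $\zeta$ is standard normal and independent of $Z$.

First suppose that $\tau\le2\nu$, that is, $\tau p\le2a$. Given $x$, the variable $|x+\tau^{1/2}\xi|^2$ has mean $|x|^2+\tau p$ and variance $\sigma^2=4\tau|x|^2+2\tau^2p$. Put
$$
s=|x|^2+\tau p+\sigma,\qquad \beta^2=\min(1,a/s),\qquad q=(s-a)_+ .
$$
By Cantelli's inequality, $\mathcal N(\beta x,\beta^2\tau I)$ gives mass at least $1/2$ to the acceptance ball. Its divergence from $\mathcal N(x,\tau I)$ is
$$
\frac{(1-\beta)^2|x|^2}{2\tau}+\frac p2(\beta^2-1-\log\beta^2)\le\frac{q^2}{2a\tau}+\frac{pq^2}{2a^2}\le\frac{3q^2}{2a\tau}.
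$$
For any laws $P,P'$ and event $E$,
$$
P(E)\log\{1/P'(E)\}\le\mathrm{KL}(P\|P')+\log2. \tag{A9}
$$
It follows that $\ell\le2\log2+3q^2/(a\tau)$. By (A8),
$$
q\le2\tau\Delta+2\tau^{1/2}|Z^\top\zeta|+\tau\big||\zeta|^2-p\big|+\sigma .
$$
Each of the last three terms has $L^4$ norm at most $C(a\tau)^{1/2}$. Therefore
$$
\{E_1(\ell^2)\}^{1/2}\le C(1+\tau\Delta^2/a)\le C(1+\tau\Delta/\nu). \tag{A10}
$$

Next suppose that $\tau>2\nu$, so that $p\le2\Delta$. The support of the function $g$ in Appendix A·3 is a ball of squared radius $a/\tau\le p/2$. On this ball, $|z|^2\le\Lambda$, where $\Lambda=p+2|x|^2/\tau$.

For $0\le r\le1/2$ and $z,z'$ in the ball, the joint density of $(\xi,\xi')$ divided by the product of its marginals is at most
$$
(1-r^2)^{-p/2}\exp\left\{\frac{r(|z|^2+|z'|^2)}{2(1+r)}\right\}\le e^{2\Lambda r}.
$$
Hence $G_x(r)\le e^{2\Lambda r}$.

The ball contains a cube of side $2(\nu/\tau)^{1/2}$, and $\tau/\nu\le m$ for large $N$. This gives $\ell\le\Lambda+(p/2)\log m$. Bounded $\kappa$ implies $p=O(m^{1/2})$, and $m>2\nu N\to\infty$. Thus $\lambda=2\Lambda$ qualifies in Lemma 2 for large $N$, uniformly in such $m$. By (A8), $E_1(\Lambda^2)\le Cp^2\le C\Delta^2$.

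In both cases, Lemma 2 gives
$$
J(m)\le C\left\{\frac1m+\frac{\Delta^2m}{(m+\nu N)^2}\right\}.
$$
Now $\sum_{j\ge1}n/(jn+\nu N)^2\le2/(n+\nu N)$. By Lemma 1, for every integer $j_0\ge0$,
$$
\mathrm{KL}(P_1\|Q)\le\sum_{j\le j_0}\frac{J(jn)}j+\frac{C}{(j_0+1)n}+C\kappa. \tag{A11}
$$

**Step 2: sufficiency of $\kappa\to0$.** By passing to subsequences, we may assume that either $n\to\infty$ or $n$ is constant. In the first case, (A11) with $j_0=0$ gives $\mathrm{KL}(P_1\|Q)\to0$.

In the second case, it suffices to show that $J(m)\to0$ for each fixed $m$. Here $\Delta^2/(\nu N)\to0$, so $\tau\omega^2/a\to0$. Let $Z'=x+\tau^{1/2}\xi$ with a fresh $\xi$. By (A8),
$$
a-|Z'|^2=(1-\tau)^2(a-|Z|^2)+O_P\{\tau\Delta+(a\tau)^{1/2}\},
$$
and the remainder is $o_P(a/\omega)$. By Lemma A1, $P_1(a-|Z|^2\le\epsilon a/\omega)\to0$ whenever $\epsilon\to0$. Hence $E_1(h)=\mathrm{pr}(|Z'|^2\le a)\to1$.

Thus $\ell\to0$ in probability. It is bounded in $L^2$ by (A10), so $J(m)\le E_1(\ell)\to0$. In both cases, $\|Q-P_1\|\to0$.

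It remains to compare $P_1$ with $P_2$. The symmetric difference of their conditioning events has $P_0$-probability $E|F(aV)-F(a)|$. We have $\omega=o(N^{1/2})$ and $V-1=O_P(N^{-1/2})$, so Lemma A1 gives $F(aV)/F(a)\to1$ in probability.

Since $EV\le1$, that lemma and the chi-squared moment generating function also give
$$
E\{F(aV)/F(a)\}^2\le1+Ee^{6\omega(V-1)}\le1+e^{C\omega^2/N}. \tag{A12}
$$
The convergence therefore holds in $L^1$, and $\|P_1-P_2\|\to0$. Lemma 1, applied to the criterion $M\le a$, now gives $\|Q-P_{\rm MR}\|\le2\|Q-P_2\|\to0$.

**Step 3: the lower bound (3).** We may assume that $\kappa$ is bounded away from zero. Then $p\to\infty$. Also $\Delta/p^{1/2}\to\infty$, since either $\nu\le1/2$ and $\Delta\ge p/2$, or $\nu>1/2$ and $\Delta^2\ge\kappa N/2$.

Let $m$ be the largest multiple of $n$ not exceeding $\max(n,\nu N/2)$. Then
$$
\tau\le1/2,\qquad \nu\le4\tau,\qquad m\le n+\nu N,\qquad m\to\infty .
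$$
With $x=x_{N-m}$ and $f=x/|x|$, consider the statistic
$$
T=\sum_{i>N-m}(f^\top X_i)^2 .
$$
Under every sequential design, $f$ is independent of the last $m$ covariates. Hence $T\sim\chi^2_m$ exactly.

We next study $T$ under $P_2$, conditionally on $W=w$ and $M\le a$ taking given values. The estimates below hold along every sequence of these values, and hence uniformly. Put $\Delta'=p-M\ge\Delta$.

In (A7), the ratio $M$ is independent of the sum $|Z|^2+U$. We may therefore take a standard normal matrix $X^0$, with associated quantities $Z^0,U^0,e,v$, and set
$$
|Z|^2=\frac{M(|Z^0|^2+U^0)}{N-1},\qquad U=|Z^0|^2+U^0-|Z|^2,
$$
$$
X=X^0+\{(|Z|-|Z^0|)u+\eta v\}e^\top,\qquad \eta=U^{1/2}-(U^0)^{1/2}.
$$
Then
$$
|Z|^2=M\{1+O_P(N^{-1/2})\},\qquad \eta=\frac{\Delta'}{2N^{1/2}}\{1+o_P(1)\}.
$$

Let $u_1$ and $u_2$ be the unit vectors proportional to $w$ on the first $N-m$ and the last $m$ coordinates, respectively, and zero elsewhere. Put
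$$
b=\tau^{1/2}u_1-(1-\tau)^{1/2}u_2,\qquad \zeta^0=X^{0\top}b,\qquad \zeta=X^\top b .
$$
Since $b\perp u$, the vector $\zeta^0$ is standard normal and independent of $Z^0$. Since $v^\top b=O_P(N^{-1/2})$, we have $\zeta=\zeta^0+o_P(1)e$. Also,
$$
z_1=X^\top u_1=(1-\tau)^{1/2}Z+\tau^{1/2}\zeta,\qquad z_2=X^\top u_2=\tau^{1/2}Z-(1-\tau)^{1/2}\zeta,
$$
and $f=z_1/|z_1|$.

Write $D=(1-\tau)M+\tau p$, so that $\tau p\le D\le5\tau p$. We have $|\zeta|^2=p+O_P(p^{1/2})$, $Z^\top\zeta=O_P(M^{1/2})$ and $M\le4\tau p$. It follows that
$$
|z_1|^2=D\{1+o_P(1)\},\qquad z_1^\top z_2=-\{\tau(1-\tau)\}^{1/2}\Delta'\{1+o_P(1)\}.
$$
Consequently,
$$
(f^\top z_2)^2=\frac{\tau(1-\tau)\Delta'^2}{D}+o_P(\Delta'),\qquad (e^\top f)^2=\frac{(1-\tau)M}{D}+o_P(1). \tag{A13}
$$

Let $\Pi$ project onto the vectors supported on the last $m$ coordinates and orthogonal to $u_2$. Then $T=(f^\top z_2)^2+|\Pi Xf|^2$, and
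$$
|\Pi Xf|^2\ge|\Pi X^0f|^2+2\eta(e^\top f)(\Pi v)^\top\Pi X^0f. \tag{A14}
$$
The matrix $\Pi X^0$ is independent of $(Z^0,\zeta^0)$, because $\Pi u=\Pi b=0$. On the plane spanned by $Z^0$ and $\zeta^0$, its Gram matrix is therefore $mI+O_P(m^{1/2})$.

This plane contains $e$, $f$ and the unit vector $f^0$ proportional to $\{(1-\tau)M\}^{1/2}e+\tau^{1/2}\zeta^0$. Moreover, $f-f^0=o_P(1)$. The first term in (A14) thus equals $Y+o_P(m^{1/2})$, where $Y=|\Pi X^0f^0|^2\sim\chi^2_{m-1}$.

For the second term, write $(U^0)^{1/2}v=X^0e-r$, where the fitted vector $r$ has $|r|^2=O_P(p)$. Then
$$
(U^0)^{1/2}(\Pi v)^\top\Pi X^0f=m\,e^\top f+O_P\{(mp)^{1/2}\}.
$$
Since $p=o(N)$, the second term equals $\tau\Delta'(e^\top f)^2+o_P(\Delta')$.

We now combine these estimates with (A13), using $\Delta'+M=p$ and $m^{1/2}=O(\Delta)$:
$$
T\ge Y+\frac{\tau(1-\tau)p}{D}\Delta'+o_P(\Delta')\ge Y+\Delta'\{1/10+o_P(1)\}.
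$$
Because $\Delta/(2m)^{1/2}\ge(\kappa/2)^{1/2}$, the event $\{T>m+\Delta/20\}$ has probability at least $\Phi(\kappa^{1/2}/30)-o(1)$ under $P_2$. By Lemma A2, the same holds under $P_{\rm MR}$. Under every sequential design, its probability is at most $1-\Phi(\kappa^{1/2}/30)+o(1)$.

This proves (3). In particular, $\delta_N\to0$ requires $\kappa\to0$, and $\kappa\to\infty$ implies $\delta_N\to1$.

**Step 4: bounded $\kappa$ prevents $\delta_N\to1$.** Suppose that, along a subsequence, $\kappa$ is bounded and $\delta_N\to1$. Then there are events $E$ with $Q(E)\to0$ and $P_{\rm MR}(E)\to1$. By (A11) and (A9), $P_1(E)\to0$. By Lemma A2, $P_2(E)\to1$. On the other hand,
$$
P_2(E^c)\ge\frac{F(a)}{EF(aV)}\,P_1(E^c\cap\{V\ge1\}).
$$
Here $\omega=O(N^{1/2})$, so (A12) still applies and bounds the ratio away from zero. The variable $V$ has the same law under $P_1$ as under $P_0$. Thus $P_1(V\ge1)=\mathrm{pr}(\chi^2_{N-1-p}\ge N-1-p+\Delta)$ is also bounded away from zero. This contradicts $P_2(E)\to1$ and completes the proof. ∎
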